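\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Second Filter Parameter Uniformly Improves\\ Every Data-Driven Ridge Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the shape parameter of the Inclusive Ridge (IR) family remains useful when all tuning must be done from the data. Consider a Gaussian linear model with at least two distinct singular values. The noise level is either known or, when $n>p$, known only to lie in a compact interval of positive numbers. We prove that every data-dependent choice of a positive ridge penalty is dominated by a data-dependent choice of penalty and order. The second rule has strictly smaller finite-sample risk at every coefficient vector and every noise level. We then determine which families of spectral filters can be tuned admissibly at all: exactly those that contain a line segment. Thus ridge, iterated Tikhonov regularization and gradient flow have no admissible data-dependent tuning rule, and IR has none once there are three distinct singular values. Finally, the positive lower bound on the noise level cannot be removed. Without it, we exhibit for every design a proper prior whose posterior mean is exactly a ridge estimator with a data-dependent penalty.
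\end{abstract}

\section{Introduction}

In practice, ridge regression \cite{HK} comes with a rule that selects its penalty $\zeta$ from the data. Cross-validation, generalized cross-validation \cite{GHW}, marginal likelihood and discrepancy principles are familiar examples. We show that all such rules share a defect that no better choice of $\zeta$ can repair.

The repair uses the family
\begin{equation}\label{eq:filter}
 f_{\zeta,\eta}(s)=1-\left(\frac{\zeta}{\zeta+s}\right)^\eta,\qquad \zeta>0,\quad\eta>0,
\end{equation}
which Vasilaky and Vasilaky \cite{VV} call Inclusive Ridge. It contains ridge ($\eta=1$) and iterated Tikhonov regularization (integer $\eta$), and the gradient-flow filter $1-e^{-s/\kappa}$ is its limit as $\eta\to\infty$. They prove that for almost every signal, an oracle can improve on an interior ridge optimum by changing $\eta$. The direction of the change depends on the unknown signal. They caution that the error in estimating a second parameter may consume the gain, and they expressly make no claim of uniform superiority for feasible tuning.

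Our main result, Theorem~\ref{thm:main}, establishes uniform superiority. Given any nonconstant rule $\widehat\zeta(y)$, there is a rule $(\widetilde\zeta(y),\widetilde\eta(y))$ whose risk is strictly smaller for all signals simultaneously. The theorem needs no asymptotics, no smoothness of the signal and no regularity of the rule. It covers both coefficient risk and prediction risk. The new rule can be arbitrarily close to the old one, but in general it needs orders on both sides of one. In particular, iterated Tikhonov regularization and gradient flow alone would not suffice.

The second result, Theorem~\ref{thm:segment}, treats an arbitrary family of filters with any number of parameters. The family has an admissible data-dependent tuning rule if and only if it contains a line segment. The third, Theorem~\ref{thm:confocal}, marks the boundary of both results: if the noise level may be arbitrarily small, an explicit data-driven ridge estimator is admissible.

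Earlier comparisons are of a different kind. Oracle inequalities bound the risk of a tuned estimator by the best risk in its family, up to a remainder or a factor \cite{Kneip,CGPT,Golubev,BY}. Comparisons between filter families use deterministic or oracle tuning and hold up to constant factors \cite{AKT,Kim}. Work on minimax ridge estimators gives exact dominance, but over least squares \cite{Straw78,Casella,MS}. Closest to ours are the complete class theorems \cite{Sacks,Brown,BS}, by which an admissible estimator of a normal mean with known variance is generalized Bayes, and hence analytic. Analyticity excludes rules with jumps or kinks, but not analytic rules, and these theorems do not place an improvement inside a prescribed family. We resolve both points by proving rigidity properties of posterior means.

\section{Tuning rules and finite-sample risk}
\subsection{Model and definitions}
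Let
\begin{equation}\label{eq:model}
 y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad(\beta,\sigma)\in\R^p\times\Sigma,
\end{equation}
where $\Sigma\subset(0,\infty)$ is the set of possible noise levels. Write $X=U\diag(\sqrt{s_j})V^\top$ with $s_1\ge\dots\ge s_p>0$, and let $d$ be the number of distinct $s_j$. Put $z=U^\top y$ and $\theta=U^\top X\beta$. A \emph{filter} is a vector $h\in\R^p$, and it gives the estimator $V\diag(h_j/\sqrt{s_j})z$. The IR filters are $h_j=f_{\zeta,\eta}(s_j)$. We read $\zeta=\infty$ as $h=0$, and order $\eta=\infty$ as the exponential filter.

A \emph{rule} is a Borel map $y\mapsto\widehat h(y)$. It is \emph{data dependent} if it is not almost everywhere constant. Its risk is
\begin{equation}\label{eq:risk}
 R(\widehat h;\beta,\sigma)=\E\sum_{j=1}^p\omega_j\bigl(\widehat h_j(y)z_j-\theta_j\bigr)^2,
\end{equation}
where the weights $\omega_j=\omega(s_j)>0$ are fixed throughout. Coefficient risk is the case $\omega_j=1/s_j$, and prediction risk is $\omega_j=1$. One rule \emph{uniformly improves} on another if its risk is strictly smaller at every $(\beta,\sigma)\in\R^p\times\Sigma$. Admissibility has its usual meaning, among all estimators. The condition on the noise is
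\begin{equation}\label{eq:N}
 \Sigma\text{ is a compact interval in }(0,\infty),\text{ and either }n>p\text{ or }\Sigma\text{ is a single point.}\tag{N}
\end{equation}

\begin{remark}
A fixed shrinkage target $\beta_0$ is handled by replacing $y$ with $y-X\beta_0$. For a rank-deficient design, let $p$ be the rank. The null-space component of $\beta$ then adds the same constant to the coefficient risk of every rule.
\end{remark}

\subsection{Can the second parameter be used without an oracle?}

\begin{theorem}[Uniform improvement within IR]\label{thm:main}
Assume \eqref{eq:N} and $d\ge2$. Fix an order $\eta_0\in(0,\infty)$, and let $\widehat\zeta:\R^n\to(0,\infty]$ be Borel and data dependent. Then there are bounded Borel functions $a,b$ with bounded support such that, for all sufficiently small $\epsilon>0$,
\begin{equation}\label{eq:perturb}
 \frac1{\widetilde\zeta(y)}=\frac1{\widehat\zeta(y)}+\epsilon\,a(y),\qquad
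 \widetilde\eta(y)=\eta_0+\epsilon\,b(y)
\end{equation}
defines an IR rule, with values in $(0,\infty]\times(0,\infty)$, that uniformly improves on $(\widehat\zeta,\eta_0)$.
\end{theorem}
\begin{proof}
The proof is in Section~\ref{app:main}.
\end{proof}

Ridge is the case $\eta_0=1$. The functions $a,b$ depend only on $X$, $\Sigma$, the weights and the given rule, so the improved estimator is feasible.

\begin{remark}[Connection to the oracle result]
The exceptional signals of \cite{VV} are those at which the risk derivatives in $\zeta$ and $\eta$ vanish together. If a tuning rule cannot be improved, a separation argument produces a prior for which the same two equations hold for the \emph{posterior} risk at almost every data point. We show that this forces the rule to be constant. No exceptional signals remain: the improvement is strict even at isotropic signals and at $\beta=0$.
\end{remark}

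Constant penalties and flat spectra must be excluded, by Theorem~\ref{thm:segment}(ii) below. The next result shows that the perturbation of the order is essential and that its sign cannot be prescribed.

\begin{proposition}[Both directions are needed]\label{prop:both}
Let $d\ge2$. There is a data-dependent ridge rule on which no IR rule with orders in $[1,\infty]$ uniformly improves. There is another on which no IR rule with orders in $(0,1]$ uniformly improves.
\end{proposition}
\begin{proof}
Fix $\sigma\in\Sigma$ and give the $\theta_j$ independent $N(0,\sigma^2c_js_j)$ priors, with $c_j=1/s_j$. The posterior mean is $m_jz_j$, where $m_j/(1-m_j)=c_js_j$. Up to a constant, the posterior risk of a filter is $\sum_j\omega_jz_j^2(h_j-m_j)^2$. Its minimum over ridge filters is attained with $1/\zeta\in[\min c_j,\max c_j]$. Let $\widehat\zeta$ be the smallest such minimizer. Then $1/\widehat\zeta\to c_j$ as the direction of $z$ approaches the $j$th axis, so $\widehat\zeta$ is data dependent.

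For a filter $h$ of order $\eta\ge1$, convexity shows that
\[
 o_j=\frac{h_j}{(1-h_j)s_j}=\frac{(1+s_j/\zeta)^\eta-1}{s_j}
\]
is nondecreasing in $s_j$, and the same holds for $\eta=\infty$. Since $c_j$ is decreasing in $s_j$, the closed intervals with endpoints $c_j,o_j$ intersect pairwise. They therefore have a common point $\alpha$. The ridge filter with $1/\zeta=\alpha$ lies between $h$ and $m$ in each coordinate, so its posterior risk is at most that of $h$. Hence $\widehat\zeta$ minimizes the Bayes risk among rules with orders in $[1,\infty]$. This Bayes risk is finite, so none of these rules uniformly improves on it. For orders in $(0,1]$, $o_j$ is nonincreasing in $s_j$, and we take $c_j=s_j$.
\end{proof}

\section{Admissible tuning and the geometry of the filter family}

Recall that a set is locally closed if it is the intersection of an open set and a closed set. Closed sets and embedded submanifolds are examples. Line segments always have positive length.

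\begin{theorem}[Segment criterion]\label{thm:segment}
Assume \eqref{eq:N}, and let $\mathcal H\subset[0,1]^p$ be locally closed.
\begin{enumerate}
\item[(i)] If $\mathcal H$ contains no line segment, then every data-dependent rule with values in $\mathcal H$ is uniformly improved by some rule with values in $\R^p$.
\item[(ii)] Every constant rule in $[0,1)^p$ is admissible. If $\mathcal H\cap[0,1)^p$ contains a line segment, then some data-dependent rule with values in $\mathcal H$ is admissible.
\end{enumerate}
Thus a locally closed $\mathcal H\subset[0,1)^p$ has an admissible data-dependent rule if and only if it contains a line segment.
\end{theorem}
\begin{proof}
Part (i) is proved in Section~\ref{app:segment}. For (ii), fix $\sigma\in\Sigma$. If $h\in[0,1)^p$, the prior $\theta\sim N(0,\sigma^2\diag(h_j/(1-h_j)))$ has posterior mean $(h_jz_j)_j$. Now take the equal mixture of the priors for the endpoints $h^0\ne h^1$ of a segment. Its posterior mean uses the filter $(1-\lambda(z))h^0+\lambda(z)h^1$, where $\lambda$ is the posterior probability of the second component. The function $\lambda$ is continuous, and it is nonconstant because the two marginal laws differ. In both cases the Bayes risk is finite and the Bayes estimator is unique up to Lebesgue null sets. It is therefore admissible.
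\end{proof}

\begin{remark}[Connection to generalized ridge estimators]
Part (ii) is ordinary Bayesian model averaging, so the content of the criterion is (i). The Bayes and generalized Bayes estimators of Strawderman \cite{Straw71} and of Maruyama and Strawderman \cite{MS} have filters of the form $h_j=1-\psi(y)/c_j$, which move along a straight line. Part (i) shows that under \eqref{eq:N}, an admissible rule cannot follow a curved path instead.
\end{remark}

\begin{corollary}[The classical families]\label{cor:families}
Assume \eqref{eq:N}. For each fixed order $\eta_0\in(0,\infty]$, an admissible data-dependent choice of the scale exists if and only if $d=1$. An admissible data-dependent rule with $(\zeta,\eta)\in(0,\infty)^2$ exists if and only if $d\le2$.
\end{corollary}
\begin{proof}
For $d=1$, each family is the open diagonal of the cube. For $s_i\ne s_j$, the projection of a fixed-order curve to the $(h_i,h_j)$-plane has slope
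\begin{equation}\label{eq:slope}
 \frac{dh_i}{dh_j}=\frac{s_i}{s_j}\left(\frac{\zeta+s_j}{\zeta+s_i}\right)^{\eta_0+1},
 \qquad\text{or}\quad\frac{s_i}{s_j}\,e^{(s_j-s_i)/\kappa}\ \text{ if }\eta_0=\infty.
\end{equation}
The slope is strictly monotone, so neither the projection nor the curve contains a segment.

For the two-parameter family, list only the distinct values $s_1>s_2>\cdots$. Put $r_j=1-h_j$ and $\ell_j=-\log r_j=\eta\log(1+s_j/\zeta)$. As in \cite{VV}, we use the strictly increasing function
\begin{equation}\label{eq:g}
 g(x)=\frac{(1+x)\log(1+x)}{x},\qquad g'(x)=\frac{x-\log(1+x)}{x^2}>0 .
\end{equation}
The derivative of $\log(\ell_1/\ell_2)$ with respect to $\log\zeta$ is $1/g(s_2/\zeta)-1/g(s_1/\zeta)>0$, and $\ell_1/\ell_2$ increases from $1$ to $s_1/s_2$. Hence the family is the graph of an analytic map over
\[
 \Omega=\{(r_1,r_2):0<r_2<1,\ r_2^{s_1/s_2}<r_1<r_2\}.
\]
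In particular it is locally closed, and it contains segments when $d=2$.

Let $d\ge3$ and suppose it contains a segment. By analyticity, $r_3$ is affine along a maximal open segment in $\Omega$. Each endpoint lies on the open diagonal or on the arc $r_j=e^{-s_jx}$, $x\in[0,\infty]$.

Suppose an endpoint lies on the open diagonal, and let $\lambda$ be the distance from it. As $\lambda\downarrow0$ we have $\zeta\to0$, and $\ell_1,\ell_2,\ell_3$ are analytic at $\lambda=0$ with a common positive value. Thus $\ell_1/\ell_2-1=O(\lambda)$, which gives $\zeta=O(e^{-c/\lambda})$ for some $c>0$. Consequently
\[
 \frac{\ell_2-\ell_3}{\ell_1-\ell_2}=Q(\zeta):=\frac{\log(s_2+\zeta)-\log(s_3+\zeta)}{\log(s_1+\zeta)-\log(s_2+\zeta)}
\]
is meromorphic in $\lambda$ and equals $Q(0)+O(e^{-c/\lambda})$. It is therefore constant, and so is the analytic function $Q$. But strict concavity of the logarithm gives $Q(0)>(s_2-s_3)/(s_1-s_2)=Q(\infty)$.

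So both endpoints lie on the arc, with parameters $x\ne x'$. The chord joining the two corners is the diagonal, so we may assume $0<x<\infty$. Use the coordinates $\alpha=1/\zeta$ and $x=\eta/\zeta$, in which $\ell_j=x\log(1+\alpha s_j)/\alpha$. The surface then extends smoothly across $\alpha=0$, with tangent vectors $e^{-s_jx}(c_1s_j+c_2s_j^2)$. At the other endpoint $r_3=e^{-s_3x'}$; at a corner this follows from $s_3/s_2<\ell_3/\ell_2<1$. The chord must be tangent at the first endpoint, so
\[
 e^{-s(x'-x)}-1=c_1s+c_2s^2\qquad\text{for }s=s_1,s_2,s_3 .
\]
If $x'=\infty$, a nonzero polynomial of degree at most two has three roots. If $x'<\infty$, then $s=0$ is a fourth solution, although the third derivative of the difference never vanishes. Both are impossible.
\end{proof}

\section{Arbitrarily small noise}

For $n>p$, Theorem~\ref{thm:main} holds however wide the compact interval $\Sigma$ is. One might therefore expect it to hold for $\Sigma=(0,\infty)$. It does not.

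\begin{theorem}[An admissible data-driven ridge estimator]\label{thm:confocal}
Suppose $\Sigma\supset(0,\sigma_+]$ for some $\sigma_+>0$. Fix $\rho,c>0$, and let $\widehat\zeta(y)$ be the unique positive solution of
\begin{equation}\label{eq:confocal}
 c+\min_{\beta}\bigl\{\|y-X\beta\|^2+\zeta\|\beta\|^2\bigr\}=\rho^2\zeta .
\end{equation}
For every design, $\widehat\beta=(X^\top X+\widehat\zeta I)^{-1}X^\top y$ is the posterior mean under the proper prior on $\beta$ and $\tau=\sigma^{-2}$ with density proportional to
\[
 \tau^{(p-n)/2}e^{-c\tau/2}\,\mathbf 1\bigl\{\tau(\rho^2-\|\beta\|^2)\ge\rho^2/\sigma_+^2\bigr\}.
\]
This ridge rule is data dependent and admissible.
\end{theorem}
\begin{proof}
After division by $\zeta$, equation \eqref{eq:confocal} reads
\[
 \frac{c+\|y\|^2-\|z\|^2}{\zeta}+\sum_j\frac{z_j^2}{\zeta+s_j}=\rho^2 .
\]
It has a unique positive root, which is continuous in $y$ and tends to infinity with $\|y\|$. Also $\|\widehat\beta\|^2=\sum_js_jz_j^2/(\widehat\zeta+s_j)^2<\rho^2$. The prior is proper because it is supported on $\|\beta\|<\rho$ and $\tau\ge\sigma_+^{-2}$.

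Put $A=X^\top X+\widehat\zeta I$. Completing the square and using \eqref{eq:confocal} gives
\[
 c+\|y-X\beta\|^2=\widehat\zeta\,(\rho^2-\|\beta\|^2)+(\beta-\widehat\beta)^\top A(\beta-\widehat\beta).
\]
Let $K(x)=e^{-\widehat\zeta x/2}\mathbf 1\{x\ge\rho^2/\sigma_+^2\}$. Substitute $\lambda=\sqrt\tau$ and $w=\lambda(\beta-\widehat\beta)$, so that $\tau^{p/2}d\beta\,d\tau=2\lambda\,dw\,d\lambda$. The posterior mean of $\beta-\widehat\beta=w/\lambda$ is then a multiple of
\[
 \int w\,e^{-w^\top Aw/2}J(w)\,dw,\qquad
 J(w)=\int_0^\infty K\bigl((\rho^2-\|\widehat\beta\|^2)\lambda^2-2\lambda w^\top\widehat\beta-\|w\|^2\bigr)\,d\lambda .
\]
The argument of $K$ is a strictly convex quadratic in $\lambda$ that is nonpositive at zero, and $K$ vanishes on $(-\infty,0]$. By symmetry about the vertex, $J(w)$ is half of the same integral over all $\lambda\in\R$. Replacing $\lambda$ by $-\lambda$ in that integral shows that $J$ is even. Hence the posterior mean is $\widehat\beta$. The Bayes risk is finite because $\beta$ and $\widehat\beta$ are bounded, and uniqueness of the Bayes estimator gives admissibility.
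\end{proof}

\begin{corollary}[Threshold in the noise level]
Let $n>p$ and $d\ge2$, and let $\Sigma$ be a bounded interval. Every data-dependent ridge rule with values in $(0,\infty]$ is uniformly improved by an IR rule if and only if $\inf\Sigma>0$.
\end{corollary}
\begin{proof}
If $\inf\Sigma>0$, apply Theorem~\ref{thm:main} to the closure of $\Sigma$. Otherwise apply Theorem~\ref{thm:confocal}.
\end{proof}

\begin{remark}[Connection to the attraction of ellipsoids]
The level sets $y^\top(XX^\top+\zeta I)^{-1}y+c/\zeta=\rho^2$ of this rule are sections of confocal ellipsoids. The cancellation in the proof is analogous to the classical theorems of Newton and Ivory on ellipsoidal shells.
\end{remark}

\section{Conclusion}

The advantage of a second filter parameter survives feasible tuning, and it does so at every signal.
\begin{itemize}
\item \emph{Ridge versus IR.} Under \eqref{eq:N} and with two distinct singular values, every data-dependent positive penalty is uniformly improved by a nearby IR rule. Orders below one are sometimes indispensable.
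\item \emph{General families.} Admissible data-dependent tuning requires a straight piece in the filter family. IR itself has none when there are three distinct singular values.
\item \emph{Unknown noise.} Both conclusions fail when the noise level can be arbitrarily small.
\end{itemize}
Theorem~\ref{thm:main} is an existence result. The perturbation solves a linear feasibility problem, namely positivity of \eqref{eq:G} below, and we give neither a closed form nor a lower bound on the gain. Any such bound must depend on the rule, since a rule can differ from an admissible constant penalty on an arbitrarily small set. We have not treated unknown noise with $n=p$, or the range $\Sigma=[\sigma_-,\infty)$.

\section{Appendix}

Write $y=(z,z^\perp)$ in orthonormal coordinates, and put
\[
 t=\|y\|^2/2,\qquad \tau=\sigma^{-2},\qquad\xi=\tau\theta,\qquad|\xi|=\textstyle\sum_j|\xi_j| .
\]
The density of $y$ is a positive function of $(\xi,\tau)$ times $e^{\xi^\top z-\tau t}$. Under \eqref{eq:N}, $(\xi,\tau)$ ranges over $\Theta=\R^p\times I$, with $I\subset(0,\infty)$ compact. For a probability measure $\pi$ on $\Theta$ with all exponential moments, define
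\begin{equation}\label{eq:F}
 F(z,t)=\int e^{\xi^\top z-\tau t}\,d\pi,\qquad \mu_j=-\frac{\partial_jF}{\partial_tF},
\end{equation}
where $\partial_j=\partial/\partial z_j$ and $z,t$ are treated as independent variables. The function $F$ is entire on $\Cx^{p+1}$, and $\partial_tF<0$ at real points. The vector $\mu$ is a generalized posterior mean of $\theta$.

Let $D=\{(z,t)\in\R^{p+1}:t>\|z\|^2/2\}$. A property of $(z,\mu)$ that holds for almost every $y$ holds on a dense subset of $D$. This is clear if $n>p$. If $\Sigma$ is a point, it follows because $\mu$ does not depend on $t$.

\subsection{A separation lemma}

The following lemma adapts the classical complete class argument \cite{Stein,Sacks,Brown,BS} to a prescribed cone of perturbations.

\begin{lemma}\label{lem:sep}
Assume \eqref{eq:N}. Let $\widehat h$ be a bounded rule, and let $\mathcal V$ be a convex cone of bounded Borel maps $v:\R^n\to\R^p$ with bounded support. Suppose that for each integer $l\ge1$ there are a set
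\[
 E_l\subset\{y:\ l<|z_j|<l+1\text{ for all }j,\ \|z^\perp\|_\infty\le1\}
\]
of positive measure, invariant under sign changes of the $z_j$, and a map $v^l\in\mathcal V$ that vanishes off $E_l$ and has all coordinates bounded below by a positive constant on $E_l$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] There is $v\in\mathcal V$ with this property: if $v_\epsilon\to v$ uniformly and $v_\epsilon$ vanishes wherever $v$ does, then $\widehat h+\epsilon v_\epsilon$ uniformly improves on $\widehat h$ for all small $\epsilon>0$.
\item[(b)] There is a probability measure $\pi$ on $\Theta$ with all exponential moments such that
\[
 \int(-\partial_tF)\sum_j\omega_jv_jz_j(\mu_j-\widehat h_jz_j)\,dy\le0\qquad\text{for all }v\in\mathcal V .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Define the continuous function
\begin{equation}\label{eq:G}
 G_v(\xi,\tau)=\int e^{\xi^\top z-\tau t}\sum_j\omega_jv_j\bigl(\xi_jz_j-\tau\widehat h_jz_j^2\bigr)\,dy .
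\end{equation}
Passing from $\widehat h$ to $\widehat h+\epsilon v_\epsilon$ lowers the risk by a positive multiple of $G^\epsilon$, where $G^\epsilon$ is \eqref{eq:G} with $(v,\widehat h)$ replaced by $(v_\epsilon,\widehat h+\epsilon v_\epsilon/2)$. By Fubini's theorem, the integral in (b) equals $\int G_v\,d\pi$.

\emph{Step 1: large signals.} Let $\mathcal V_L$ consist of the members of $\mathcal V$ supported in $[-L,L]^n$. Then
\begin{equation}\label{eq:tails}
 |G_v|\le C(1+|\xi|)e^{L|\xi|}\quad(v\in\mathcal V_L),\qquad G_{v^l}\ge c_le^{l|\xi|}-C_l,
\end{equation}
with $c_l>0$. The first bound is immediate. For the second, fix $y\in E_l$ and sum the integrand over the $2^p$ sign changes of $z$. Put $M=\exp(\sum_j|\xi_jz_j|-\tau t)$. Each term with $\xi_jz_j<0$ is at least $-CM$, because $xe^{-2x}$ is bounded on $x\ge0$. So is each term containing $\widehat h_j$. The terms $\xi_jz_j$ at the sign pattern of $\xi$ contribute at least $c|\xi|M$, and all remaining terms are nonnegative. The sum is thus at least $(c|\xi|-C')M$, and $M\ge c'e^{l|\xi|}$. Integration gives the bound for large $|\xi|$, and $C_l$ absorbs the rest. The constants depend on the perturbation and on $\widehat h$ only through the supports and the assumed upper and lower bounds.

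\emph{Step 2: a positive gain.} Fix $L$ and put $W=1+|G_{v^{L+1}}|$. Consider $v=v'+\lambda v^{L+1}$ with $v'\in\mathcal V_L$ and $\lambda\ge0$. By \eqref{eq:tails}, $G_v/W$ extends continuously to the one-point compactification $\overline\Theta$, with value $\lambda$ at infinity. Suppose that for some $L$, one of these functions is strictly positive on $\overline\Theta$. Then $\lambda>0$. Apply Step 1 to the parts of $v_\epsilon$ on the disjoint sets $[-L,L]^n$ and $E_{L+1}$. It gives $G^\epsilon>0$ outside a compact set that does not depend on small $\epsilon$. On that compact set, $G^\epsilon\to G_v>0$ uniformly. Hence (a) holds.

\emph{Step 3: a prior.} Otherwise, for every $L$, this convex cone of functions misses the open cone of strictly positive functions in $C(\overline\Theta)$. The Hahn--Banach and Riesz theorems give a probability measure $\nu_L$ on $\overline\Theta$ under which every member of the cone has a nonpositive integral. Taking $v=v^{L+1}$ shows that $\nu_L(\Theta)>0$. Normalize $W^{-1}\nu_L|_\Theta$ to a probability measure $\pi_L$. Then $\int G_v\,d\pi_L\le0$ for $v\in\mathcal V_L$. For $L>l$ this applies to $v^l$, and \eqref{eq:tails} yields
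\[
 \int e^{l|\xi|}\,d\pi_L\le C_l/c_l .
\]
So a subsequence of $\pi_L$ converges weakly to a probability measure $\pi$ with all exponential moments, and each $G_v$ is uniformly integrable along it. This gives (b).
\end{proof}

\subsection{Shrinkage factors sweep out a segment}

The next proof uses ideas from the geometry of developable hypersurfaces. Step 2 is the focal-point argument behind Abe's complex cylinder theorem \cite{Abe,DF}. The cylinder conclusion fails when the Gauss map has higher rank \cite{WZ}. Step 3 replaces it with a local form of the fact that varieties with degenerate duals are ruled \cite{GH}.

\begin{lemma}\label{lem:ruling}
Let $F(z,t)$ be entire on $\Cx^m\times\Cx$. Suppose that $F$ is real and $\partial_tF\ne0$ at real points, and that $\partial_jF$ vanishes on $\{z_j=0\}$ for every $j$. Define $\phi_j=-\partial_jF/(z_j\partial_tF)$, which is holomorphic wherever $\partial_tF\ne0$. If $\phi(\mathcal O)$ contains no line segment for some nonempty open $\mathcal O\subset\R^{m+1}$, then $\phi$ is constant.
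\end{lemma}
\begin{proof}
After changing signs and shrinking $\mathcal O$, assume all $z_j>0$ on $\mathcal O$, and put $q_j=z_j^2/2$. The complex critical set of $F$ is an analytic set. It is therefore a countable union of connected complex manifolds, on each of which $F$ is constant. So $F$ has at most countably many critical values, and the points of $\mathcal O$ at which it takes a noncritical value are dense.

Fix such a point, with value $c$. Near it, the level set $F=c$ is an analytic graph $t=\Phi(q)$ over a ball, and on this graph
\begin{equation}\label{eq:hess}
 \nabla\Phi=\phi,\qquad \frac{\partial^2\Phi}{\partial q_i\partial q_j}=H_{ij}:=z_j^{-1}\partial_j\phi_i+\phi_j\partial_t\phi_i .
\end{equation}
We claim that $\Phi$ is affine. If not, pass to an open set on which $\nabla^2\Phi$ has constant rank $k\ge1$. Then $k<m$, since otherwise $\phi(\mathcal O)$ would contain an open set.

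\emph{Step 1: a partial Legendre transform.} A symmetric matrix of rank $k$ has a nonsingular principal $k\times k$ block. Write $q=(q',q'')$ with $\nabla_{q'}^2\Phi$ such a block, and use $x=\nabla_{q'}\Phi$ and $q''$ as coordinates on a product of balls. The function $\Psi(x,q'')=x^\top q'-\Phi$ satisfies $\nabla_x\Psi=q'$ and $\nabla\Phi=(x,-\nabla_{q''}\Psi)$. The last map has rank $k$, so $\nabla^2_{q''}\Psi=0$. Thus $\Psi=A(x)-\sum_lq''_lB_l(x)$, and
\begin{gather}
 \nabla\Phi=(x,B(x)),\qquad q'=\nabla A(x)-\sum_lq_l''\nabla B_l(x),\label{eq:legendre}\\
 (\nabla_{q'}^2\Phi)^{-1}=N(x,q''):=\nabla^2A(x)-\sum_lq_l''\nabla^2B_l(x).\notag
\end{gather}
In particular, the graph of $B$ lies in $\phi(\mathcal O)$. Equation \eqref{eq:legendre} also proves a general fact: if an analytic function has a singular Hessian of constant rank, then its gradient is constant along some segment through each point. For rank zero this is trivial.

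\emph{Step 2: $\det N$ does not depend on $q''$.} Fix $x$ and move $q''$ along a real line with parameter $\lambda$, starting at a point of the ball. By \eqref{eq:legendre}, $q(\lambda)$ and $t(\lambda)$ are affine in $\lambda$, and $\nabla\Phi$ is a constant vector $\phi^0$. With $z_j(\lambda)=\sqrt{2q_j(\lambda)}$, we have for small $\lambda$
\begin{equation}\label{eq:line}
 F=c,\qquad \partial_jF=-\phi_j^0z_j\,\partial_tF\quad\text{for all }j,\qquad (H_{ij})_{i,j\le k}\,N=I_k .
\end{equation}
Given $\lambda_*\in\Cx$, continue $z(\lambda)$ along a path to $\lambda_*$ that avoids the zeros of the $q_j$, except possibly at its endpoint. The first two identities persist along the path, including its endpoint. If $\partial_tF$ vanished at some point of the path, they would make $c$ a critical value. So $\phi$ is holomorphic near every point $(z(\lambda),t(\lambda))$, including the last. The third identity therefore persists before the endpoint.

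Each $q_j$ is affine and not identically zero, so \eqref{eq:hess} gives $H=O(|\lambda-\lambda_*|^{-1/2})$. If $N(\lambda_*)\nu=0$, then $N(\lambda)\nu=O(|\lambda-\lambda_*|)$, and \eqref{eq:line} gives $\nu=O(|\lambda-\lambda_*|^{1/2})$. Hence $\nu=0$. The polynomial $\det N(\lambda)$ thus has no complex zero and is constant. Its coefficient of $\lambda^k$ vanishes, and the direction of the line was arbitrary. Therefore
\[
 \det\Bigl(\sum_l\gamma_l\nabla^2B_l(x)\Bigr)=0\qquad\text{for all }x\text{ and all }\gamma\in\R^{m-k}.
\]

\emph{Step 3: a segment in the graph of $B$.} Choose $(x^0,\gamma)$ to maximize the rank of $S(x)=\sum_l\gamma_l\nabla^2B_l(x)$. For this $\gamma$, the rank is constant near $x^0$ and less than $k$. Apply the general fact from Step 1 to $\sum_l\gamma_lB_l$. It gives a segment through $x^0$, with unit direction $\nu$, along which $S\nu=0$. At a point of this segment, restrict the quadratic form $S+\epsilon\nabla^2B_l$ to $\operatorname{range}(S)\oplus\R\nu$. Its determinant is
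\[
 \epsilon\,(\nu^\top\nabla^2B_l\,\nu)\det\bigl(S|_{\operatorname{range}(S)}\bigr)+O(\epsilon^2).
\]
It vanishes for all $\epsilon$, by maximality of the rank. So $\nu^\top\nabla^2B_l\,\nu=0$ for every $l$, and $B$ is affine along the segment. This puts a segment in $\phi(\mathcal O)$, a contradiction. Hence $\Phi$ is affine.

\emph{Step 4: comparing level sets.} Write $\Phi(q)=t^0+\sum_j\phi^0_jq_j$. By the identity theorem,
\[
 F\Bigl(z,\ t^0+\tfrac12\sum_j\phi_j^0z_j^2\Bigr)=c\qquad\text{for all }z\in\Cx^m .
\]
Two such complex hypersurfaces with different vectors $\phi^0$ intersect, so they have the same value $c$. Hence any two points of $\mathcal O$ with different noncritical values have the same $\phi$. There are infinitely many such values, so $\phi$ is constant on a dense subset of $\mathcal O$. By analyticity, it is constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:segment}(i)}\label{app:segment}
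\begin{proof}
Let $\widehat h$ take values in $\mathcal H$. Apply Lemma~\ref{lem:sep} with $\mathcal V$ the space of all bounded Borel maps with bounded support. Alternative (a) gives a uniform improvement. Under (b), $\mu_j=\widehat h_jz_j$ almost everywhere. Then $|\mu_j|\le|z_j|$ on $D$. So $\partial_jF$ vanishes on a real open piece of $\{z_j=0\}$, and hence on the whole complex hyperplane. The map $\phi$ of Lemma~\ref{lem:ruling} takes values in $\mathcal H$ on a dense subset of $D$. Since $\phi$ is continuous and $\mathcal H$ is locally closed, it does so on a nonempty open set. By Lemma~\ref{lem:ruling}, $\phi$ is constant, and so $\widehat h$ is not data dependent.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Put $\alpha=1/\zeta$ and $\widehat\alpha=1/\widehat\zeta\in[0,\infty)$. Then $h_j(\alpha,\eta)=1-(1+\alpha s_j)^{-\eta}$ and
\[
 \partial_\alpha h_j=\eta s_j(1+\alpha s_j)^{-\eta-1},\qquad
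 \partial_\eta h_j=\frac\alpha\eta\,g(\alpha s_j)\,\partial_\alpha h_j,
\]
with $g$ as in \eqref{eq:g} and $g(0)=1$. Abbreviate $h_j(\alpha)=h_j(\alpha,\eta_0)$, with $h_j(\infty)=1$. For $0<\alpha<\infty$, the two derivative vectors at $\eta_0$ span the same plane as
\[
 u_j(\alpha)=s_j\left(\frac{1+\alpha}{1+\alpha s_j}\right)^{\eta_0+1},\qquad
 w_j(\alpha)=u_j(\alpha)\,\frac{g(\alpha s_1)-g(\alpha s_j)}{g(\alpha s_1)-g(\alpha s_p)} .
\]
Here $u$ is a positive multiple of $\partial_\alpha h$. Both vectors extend continuously to $[0,\infty]$. The ratio $w_j/u_j$ tends to $(s_1-s_j)/(s_1-s_p)$ at zero and to $\log(s_1/s_j)/\log(s_1/s_p)$ at infinity. Thus, for every $\alpha\in[0,\infty]$,
\begin{equation}\label{eq:uw}
 u_j>0,\qquad w_j/u_j\text{ is strictly decreasing in }s_j,\qquad w_j=0\text{ if }s_j=s_1 .
\end{equation}

\emph{Step 1: two equations at each data point.} Let $\mathcal V$ consist of the maps $v=a\,\partial_\alpha h+b\,\partial_\eta h$, with derivatives taken at $(\widehat\alpha(y),\eta_0)$. Here $a,b$ are bounded Borel functions that vanish off a bounded set on which $\widehat\alpha$ is bounded, and $a\ge-C\widehat\alpha$ for some $C$. This is a convex cone. To obtain $v^l$, take $a=\mathbf 1_{E_l}$ and $b=0$, where $E_l$ is the part of the prescribed region on which $\widehat\alpha\le C$ at all sign changes of $z$. That set has positive measure for large $C$.

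The difference quotients $v_\epsilon=[h(\widehat\alpha+\epsilon a,\eta_0+\epsilon b)-h(\widehat\alpha)]/\epsilon$ converge uniformly to $v$. They vanish where $v$ does: if $\widehat\alpha>0$ then $v=0$ forces $a=b=0$, and if $\widehat\alpha=0$ it forces $a=0$. So alternative (a) of Lemma~\ref{lem:sep} is the assertion of the theorem. We assume (b) and show that $\widehat\alpha$ is almost everywhere constant.

Put $\Delta_j(\alpha)=\omega_jz_j(\mu_j-h_j(\alpha)z_j)$. Test (b) with $a=\mathbf 1_E$, with $a=-\widehat\alpha\mathbf 1_E$ and with $b=\pm\mathbf 1_E$, for bounded sets $E$ on which $\widehat\alpha$ is bounded. For almost every $y$ we get
\begin{equation}\label{eq:ineq}
 \sum_ju_j(\widehat\alpha)\Delta_j(\widehat\alpha)\le0,
\end{equation}
and, if $\widehat\alpha>0$, the value $\alpha=\widehat\alpha$ solves
\begin{equation}\label{eq:two}
 \sum_ju_j(\alpha)\Delta_j(\alpha)=0,\qquad \sum_jw_j(\alpha)\Delta_j(\alpha)=0 .
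\end{equation}
By density and compactness of $[0,\infty]$, at every point of $D$ the inequality \eqref{eq:ineq} holds with some $\alpha\in[0,\infty]$ in place of $\widehat\alpha$. On the open set
\[
 D_+=\Bigl\{(z,t)\in D:\ \sum_j\omega_js_jz_j\mu_j>0\Bigr\},
\]
\eqref{eq:ineq} excludes $\widehat\alpha=0$. So at every point of $D_+$, the system \eqref{eq:two} has a solution $\alpha\in[0,\infty]$.

It suffices to prove that
\begin{equation}\label{eq:goal}
 \mu_j=h_j(\alpha_*)z_j\quad\text{everywhere, for all $j$ and a single }\alpha_*\in[0,\infty].
\end{equation}
Indeed, the sum in \eqref{eq:ineq} then has the sign of $\alpha_*-\widehat\alpha$, and \eqref{eq:ineq}--\eqref{eq:two} force $\widehat\alpha=\alpha_*$ almost everywhere. If $\xi=0$ $\pi$-almost surely, \eqref{eq:goal} holds with $\alpha_*=0$. Assume from now on that this is not the case.

\emph{Step 2: the origin.} Fix $t>0$ and let $x=\mu(0,t)$. At $z=\rho x$ with $\rho\downarrow0$,
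\[
 \sum_ju_j\Delta_j=\rho\sum_j\omega_ju_jx_j^2+O(\rho^2)
\]
uniformly in $\alpha$. This must be nonpositive for some $\alpha$, so $x=0$. Thus $\nabla_zF(0,t)=0$. If $\xi_i$ is not almost surely zero, then $F$ is strictly convex along the $i$th axis. At the points of $D$ where $z\ne0$ lies on that axis, we therefore have $z_i\mu_i>0$, and these points belong to $D_+$.

\emph{Step 3: coordinate planes.} Let $\xi_i$ be not almost surely zero, and let $s_j\ne s_i$. Set all other coordinates of $z$ to zero, and work near one of the axis points just described. By \eqref{eq:uw}, the equations \eqref{eq:two} form a nonsingular linear system for $\Delta_i,\Delta_j$. Hence, when $z_j\ne0$,
\[
 (\mu_i/z_i,\ \mu_j/z_j)=(h_i(\alpha),h_j(\alpha))\qquad\text{for some }\alpha\in(0,\infty].
\]
The value $\alpha=0$ is excluded because $z_i\mu_i>0$. It follows that $\mu_j\ne0$, so $\xi_j$ is not almost surely zero. It also follows that $|\mu_j|\le|z_j|$. So the restriction of $F$ to the variables $(z_i,z_j,t)$ has $\partial_jF=0$ on $\{z_j=0\}$. Exchanging $i$ and $j$ gives the same for $\partial_iF$.

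By \eqref{eq:slope}, the curve $(h_i,h_j)$ contains no segment. Lemma~\ref{lem:ruling}, applied to the restriction of $F$, gives a constant $\alpha_*\in(0,\infty]$ with
\begin{equation}\label{eq:plane}
 \mu_i=h_i(\alpha_*)z_i,\qquad\mu_j=h_j(\alpha_*)z_j\qquad\text{on the whole plane, for all }t .
\end{equation}
All our equations are invariant under orthogonal changes of coordinates within the eigenspaces of $\diag(s_j)$. The argument therefore propagates from the $i$th axis to every line in another eigenspace, and from there to every line in every eigenspace. So \eqref{eq:plane} holds on each plane spanned by two lines from different eigenspaces. The functions $h_i$ are injective, so planes sharing a line have the same $\alpha_*$. Hence $\alpha_*$ is common to all of them. Write $h_j^*=h_j(\alpha_*)>0$.

\emph{Step 4: the first nonzero Taylor term.} Fix $t>0$ and define
\[
 \widetilde F(z)=F\Bigl(z,\ t+\tfrac12\sum_jh_j^*z_j^2\Bigr),\qquad\text{so that}\quad
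 \partial_j\widetilde F=(-\partial_tF)(\mu_j-h_j^*z_j).
\]
Here $\mu$ and $\partial_tF$ are evaluated at the displayed argument of $F$. If $\widetilde F$ is constant for every $t>0$, then \eqref{eq:goal} follows by analyticity. Suppose it is not constant, and let $P$ be the lowest nonzero homogeneous part of $\widetilde F-\widetilde F(0)$, of degree $k$. By Step 3, $P$ vanishes on every eigenspace and on every coordinate plane. In particular $k\ge3$.

Fix $x\in\R^p$ with nonzero coordinates, and let $z=\rho x$ with $\rho\downarrow0$. With $c=-1/\partial_tF(0,t)>0$,
\[
 \mu_j=h_j^*\rho x_j+c\rho^{k-1}\partial_jP(x)+O(\rho^k).
\]
For small $\rho$ the point lies in $D_+$, so \eqref{eq:two} has a solution $\alpha_\rho$. We have
\[
 \frac{\Delta_j(\alpha_\rho)}{\omega_j\rho^k}=\frac{h_j^*-h_j(\alpha_\rho)}{\rho^{k-2}}\,x_j^2+c\,x_j\partial_jP(x)+O(\rho).
\]
The differences $h_j^*-h_j(\alpha_\rho)$ all have the same sign. The first equation in \eqref{eq:two} therefore shows that each is $O(\rho^{k-2})$, and so $\alpha_\rho\to\alpha_*$. By Cauchy's mean value theorem, along a subsequence,
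\[
 \rho^{2-k}\bigl(h^*-h(\alpha_\rho)\bigr)\longrightarrow\gamma\,u(\alpha_*)\qquad\text{for some }\gamma\in\R .
\]
From now on evaluate $u,w$ at $\alpha_*$, and put $\mathcal D_u=\sum_j\omega_ju_jx_j\partial_j$ and $\mathcal D_w=\sum_j\omega_jw_jx_j\partial_j$. In the limit, \eqref{eq:two} becomes
\[
 \gamma\sum_j\omega_ju_j^2x_j^2+c\,\mathcal D_uP=0,\qquad
 \gamma\sum_j\omega_ju_jw_jx_j^2+c\,\mathcal D_wP=0 .
\]
Eliminating $\gamma$ gives the polynomial identity
\begin{equation}\label{eq:poly}
 (\mathcal D_wP)\sum_j\omega_ju_j^2x_j^2=(\mathcal D_uP)\sum_j\omega_ju_jw_jx_j^2 .
\end{equation}

\emph{Step 5: comparing degrees.} Grade monomials by their total degree in the variables $x_j$ with $s_j<s_1$. Let $P_l\ne0$ be the part of $P$ of lowest grade $l$. Since $P$ vanishes on the top eigenspace, $l\ge1$. The operator $\mathcal D_w$ multiplies the monomial $\prod_jx_j^{n_j}$ by $\sum_j\omega_jw_jn_j$. By \eqref{eq:uw}, this number is positive for every monomial of positive grade. So the left side of \eqref{eq:poly} has the nonzero part
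\[
 (\mathcal D_wP_l)\sum_{j:\,s_j=s_1}\omega_ju_j^2x_j^2
\]
of grade $l$. On the right side, $\mathcal D_u$ preserves grades and $w_j=0$ whenever $s_j=s_1$. Every term there has grade at least $l+2$. This contradiction proves \eqref{eq:goal}, and with it the theorem.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Abe} K. Abe. A complex analogue of Hartman--Nirenberg cylinder theorem. \emph{J. Differential Geom.} 7 (1972).
\bibitem{AKT} A. Ali, J. Z. Kolter and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. \emph{AISTATS} (2019).
\bibitem{BY} P. C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.
\bibitem{BS} J. O. Berger and C. Srinivasan. Generalized Bayes estimators in multivariate problems. \emph{Ann. Statist.} 6 (1978).
\bibitem{Brown} L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42 (1971).
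\bibitem{Casella} G. Casella. Minimax ridge regression estimation. \emph{Ann. Statist.} 8 (1980).
\bibitem{CGPT} L. Cavalier, G. K. Golubev, D. Picard and A. B. Tsybakov. Oracle inequalities for inverse problems. \emph{Ann. Statist.} 30 (2002).
\bibitem{DF} M. Dajczer and L. A. Florit. The holomorphic Gauss parametrization. arXiv:0809.0904.
\bibitem{GHW} G. H. Golub, M. Heath and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. \emph{Technometrics} 21 (1979).
\bibitem{Golubev} Y. Golubev. On universal oracle inequalities related to high-dimensional linear models. \emph{Ann. Statist.} 38 (2010).
\bibitem{GH} P. Griffiths and J. Harris. Algebraic geometry and local differential geometry. \emph{Ann. Sci. \'Ecole Norm. Sup.} 12 (1979).
\bibitem{HK} A. E. Hoerl and R. W. Kennard. Ridge regression: biased estimation for nonorthogonal problems. \emph{Technometrics} 12 (1970).
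\bibitem{Kim} J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
\bibitem{Kneip} A. Kneip. Ordered linear smoothers. \emph{Ann. Statist.} 22 (1994).
\bibitem{MS} Y. Maruyama and W. E. Strawderman. A new class of generalized Bayes minimax ridge regression estimators. \emph{Ann. Statist.} 33 (2005).
\bibitem{Sacks} J. Sacks. Generalized Bayes solutions in estimation problems. \emph{Ann. Math. Statist.} 34 (1963).
\bibitem{Stein} C. Stein. A necessary and sufficient condition for admissibility. \emph{Ann. Math. Statist.} 26 (1955).
\bibitem{Straw71} W. E. Strawderman. Proper Bayes minimax estimators of the multivariate normal mean. \emph{Ann. Math. Statist.} 42 (1971).
\bibitem{Straw78} W. E. Strawderman. Minimax adaptive generalized ridge regression estimators. \emph{J. Amer. Statist. Assoc.} 73 (1978).
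\bibitem{VV} K. N. Vasilaky and W. Vasilaky. Spectral regularization beyond ridge regression. arXiv:2611.30440.
\bibitem{WZ} H. Wu and F. Zheng. On complete developable submanifolds in complex Euclidean spaces. \emph{Comm. Anal. Geom.} 10 (2002).
\end{thebibliography}

\end{document}
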